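# Explaining Multivariate Decision Trees over the Reals: A Trichotomy for Semialgebraic Splits

Claude

*Autonomous unpublished manuscript*

Which tests may a decision tree on real-valued features use if its decisions are to remain explainable? We answer this question for all languages of semialgebraic splits that are generated by finitely many shapes and do not depend on the origin or unit of any feature. When the working precision is given in binary, recognising a weak abductive explanation is in P, is coNP-complete, or has complexity $N^{\Theta(\log N)}$, where the last lower bound assumes the Exponential Time Hypothesis. The polynomial cases are oblique splits and three families of piecewise-linear splits. The intermediate cases are exactly the curved members of the same three families. The main algorithmic ingredient is a quasi-polynomial algorithm for two-variable constraints bounded by monotone algebraic curves of any fixed degree.

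## 1 Background

In a multivariate decision tree (MDT), each internal node tests whether a tuple of features belongs to some relation. Features may be repeated in the tuple. Suppose that the tree assigns class $c$ to a feature-vector $\mathbf v$. A *counterexample* to a set $S$ of features is a vector that agrees with $\mathbf v$ on $S$ and is not assigned class $c$. The set $S$ is a *weak abductive explanation* (weak AXp) if it has no counterexample, and an *AXp* if it is minimal with this property. We write wAXpDT($\mathcal L$) for the problem of recognising weak AXps in trees whose relations come from the language $\mathcal L$.

Carbonnel, Cooper, Hebrard, Morales and Marques-Silva [7] related this problem to constraint satisfaction over languages closed under complement. They classified the boolean languages, and the languages obtained from them by substituting arbitrary thresholds on an ordered finite domain. In the latter setting three tractable families remain: square 2CNF, star-nested Horn and star-nested anti-Horn. For real features they gave one tractable example, the linear inequalities of oblique trees. Trees with non-linear tests are also used [9], so it is natural to ask for the full picture over the reals.

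All our relations are semialgebraic, that is, boolean combinations of polynomial inequalities with rational coefficients. We write $\overline R$ for the closure of $R$ and $R^\circ$ for its interior. Two relations are *equivalent* if they differ on a nowhere dense set.

**Definition 1.** *A* split *is a semialgebraic relation $R$ such that each of $R$ and $\neg R$ lies in the closure of its own interior. Throughout, $\mathcal R$ is a finite set of splits closed under complement. The language $\mathcal L_{\mathcal R}$ consists of the rational thresholds on one feature and all* rescalings
$$R(\lambda_1x_1+a_1,\dots,\lambda_kx_k+a_k),\qquad R\in\mathcal R,\quad \lambda_i,a_i\in\mathbb Q,\quad\lambda_i>0 .$$

Every semialgebraic relation is equivalent to a split. If an open set lies in a split up to a nowhere dense set, then it lies in it entirely. Closure under rescaling is the real counterpart of the value-independence assumed in [7]. For unions of orthants it gives exactly the threshold languages of that paper, with rational thresholds.

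Exact reasoning about non-linear tests includes comparing nested radicals. We separate this arithmetical difficulty from the search for counterexamples by making precision part of the input.

**Definition 2.** *An assignment satisfies a set of constraints* with margin $\delta$ *if, for each constraint, the open sup-norm ball of radius $\delta$ about its tuple of arguments lies in its relation, and all variables that are not fixed have absolute value at most $1/\delta$.*

*The input of* wAXpDT$^*$($\mathcal L$) *is a tree, a rational vector $\mathbf v$, a set $S$ and a rational $\delta\in(0,1]$. The task is to distinguish between two cases: $S$ is a weak AXp, or some counterexample satisfies the tests on its path with margin $\delta$. The features in $S$ count as fixed.*

Numbers are written in binary, so $\delta$ can be exponentially small in the input length $N$. Any algorithm for wAXpDT solves this promise problem, so all our lower bounds also hold for the exact problem. The Exponential Time Hypothesis (ETH) [11] implies that 3SAT on $n$ variables cannot be solved in time $2^{o(n)}$.

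We determine the complexity of wAXpDT$^*$($\mathcal L_{\mathcal R}$) for every $\mathcal R$ (Theorem 1). The closest general hardness results for real constraints are due to Bodirsky, Jonsson and von Oertzen [5] and to Miltzow and Schmiermann [12]. They assume that $x+y=z$ is in the language, which excludes three of our four families. On the algorithmic side, Bodirsky and Mamino [6] solve median-closed semilinear constraints in polynomial time. Stade [17] solves monotone piecewise fractional-linear constraints exactly in quasi-polynomial time. Fractional-linear maps are closed under composition. Compositions of general algebraic maps have exponential degree, and this is the obstacle our algorithm must overcome.

Section 2 introduces the four families and Section 3 gives the algorithms. Section 4 shows that all other languages are hard. Section 5 proves the lower bound for curved splits, and Section 6 assembles the trichotomy. We use standard facts about semialgebraic sets [4] and about computing with real algebraic numbers [2].

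## 2 Four Families of Languages

An instance of CSP$^*$($\mathcal L$) consists of constraints from $\mathcal L$, rational values for some fixed variables, and $\delta$. The task is to distinguish satisfiability with margin $\delta$ from unsatisfiability.

Call $S$ a *$\delta$-AXp* if it has no counterexample with margin $\delta$, while each proper subset of $S$ has a counterexample. Every AXp is a $\delta$-AXp. The next proposition adapts the two reductions of [7].

**Proposition 1.** *Solving* wAXpDT$^*$($\mathcal L_{\mathcal R}$) *and finding a $\delta$-AXp each take polynomially many calls to* CSP$^*$($\mathcal L_{\mathcal R}$). *Conversely,* CSP$^*$($\mathcal L_{\mathcal R}$) *without fixed variables reduces in polynomial time to the complement of the first problem, and to the second.*

*Proof.* To test $S$, fix its features and make one call for each path ending in a different class. To find a $\delta$-AXp, start with all features and delete each in turn if the test permits.

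For the converse, add the constraint $x_0>0$ on a new variable. Build a tree that tests the constraints in sequence and returns class 0 exactly when all hold, and take $\mathbf v=\mathbf 0$. The counterexamples to $\emptyset$ are the solutions. Under the promise, a $\delta$-AXp is empty exactly when there is no solution. □

None of our hardness reductions uses fixed variables.

**Definition 3.** *A* staircase *is a condition $\pm x_l<\varphi(\pm x_j)$ on two distinct arguments, where $\varphi:\mathbb R\to[-\infty,\infty]$ is semialgebraic and nondecreasing. A* Horn staircase *is a condition*
$$(x_{s_1}<a_1)\vee\dots\vee(x_{s_r}<a_r)\vee\big(x_l<\varphi(x_j)\big),\qquad r\ge0,$$
*whose first $r$ disjuncts are called* guards. *Relations may be padded with a dummy argument. The set $\mathcal R$ is*

1. oblique *if each member is equivalent to a half-space, the empty set or the whole space;*
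2. *of* staircase type *if each member is equivalent to a finite conjunction of staircases and unary conditions;*
3. *of* Horn type *if each member is equivalent to a finite conjunction of Horn staircases;*
4. *of* anti-Horn type *if negating all coordinates gives a set of Horn type.*

*It is* flat *if each member is equivalent to a semilinear set with real algebraic coefficients, and* curved *otherwise.*

Since $\mathcal R$ is closed under complement, these conditions apply to both branches of a test.

**Example 1.** For unions of orthants, families 2, 3 and 4 are the square 2CNF, star-nested Horn and star-nested anti-Horn languages of [7].

**Example 2.** The splits $y\ge x^3$ and $(x>0)\wedge(xy\ge1)$, with their complements, are curved and of staircase type. The split $(z<0)\vee(y\ge x^3)$, with its complement, is curved and of Horn type.

A boundary point of $R$ is *regular* if, nearby, the boundary is the graph of an analytic function, with $R$ on one side and $\neg R$ on the other. It is *slanted* if the equation of its tangent hyperplane involves at least two variables. The non-regular boundary points have codimension at least two, so they cannot disconnect an open convex set. Stratifying the boundary therefore gives two facts.

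* A split with no slanted point is *rectilinear*: it is equivalent to a union of cells of a finite axis-parallel grid.
* A curved split has a regular point at which the graphed function has non-zero Hessian.

Such points can be chosen with algebraic coordinates, and we always choose them so.

## 3 Explaining in Polynomial and Quasi-Polynomial Time

### 3.1 Reduction to Staircases

A *staircase solver* takes a system of rescaled staircases from a fixed finite set, values for some fixed variables, and $\delta$. It must accept if there is a solution with margin $\delta$. It may accept only if some assignment lies in the interior of every staircase.

**Lemma 1.** *If $\mathcal R$ is of staircase, Horn or anti-Horn type, then* CSP$^*$($\mathcal L_{\mathcal R}$) *takes polynomially many calls to a staircase solver. If $\mathcal R$ is flat, the staircases can be taken piecewise linear.*

*Proof.* Replace each relation by its conjuncts. An assignment in the interior of all conjuncts satisfies the original constraints.

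For staircase type, a unary condition is equivalent to a conjunction of conditions $(x<\alpha)\vee(x>\beta)$ with $\alpha<\beta$, possibly infinite. Each is a staircase applied to $(x,x)$. Margins are preserved, so one call suffices.

For Horn type, first normalise each conjunct. Keep at most one guard per argument, and absorb any guard on $x_l$ into $\varphi$. If there is a guard $x_j<a$, redefine $\varphi$ on $(-\infty,a]$ to be its right limit at $a$. If a conjunct now holds with margin $\delta$ and no guard holds with margin $\delta/2$, then the $\delta$-ball contains an open box on which all guards fail. By the normalisation, the staircase then holds with margin $\delta$.

We propagate as for Horn clauses, calling the solver with margin $\delta/2$. Start with an empty system $Q$. Whenever the solver rejects $Q\wedge g$ for every guard $g$ of a conjunct, add that conjunct's staircase to $Q$. When nothing changes, return the solver's answer on $Q$.

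By induction, a solution with margin $\delta$ satisfies $Q$ with margin $\delta/2$ throughout, so we accept if there is one. Conversely, suppose we accept. Then $Q$ has an interior solution, and each unused conjunct has a guard satisfied by some interior solution of $Q$. The coordinatewise minimum of these points is an interior solution of $Q$ satisfying all those guards. The anti-Horn case is symmetric.

Finally, suppose $R$ is flat. In each conjunct replace $\varphi(t)$ by the supremum of $\pm x_l$ over the points of $R^\circ$ that have $\pm x_j\le t$ and strictly violate all guards. The new conjunct implies the old one and is implied by $R$, up to nowhere dense sets. It is semilinear because $R^\circ$ is. □

Let $M\ge1/\delta$ also bound the absolute values of the fixed variables. We write poly for polynomials in $N$, which may depend on $\mathcal R$.

**Lemma 2.** *For each staircase $b<\varphi(a)$ of the input, one can construct an increasing homeomorphism $f$ of $\mathbb R$ such that, for $a,b\in[-M,M]$:*

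1. *if $(a,b)$ has margin $\delta$, then $b+\delta/4\le f(a-\delta/4)$;*
2. *if $b\le f(a)$, then $(a,b)$ is interior to the staircase.*

*Moreover, both $f$ and $f^{-1}$ have the following properties.*

3. *The function is $2^{\rm poly}$-Lipschitz and can be evaluated to any precision in polynomial time. It is a translation on each of the two half-lines outside $[-2^{\rm poly},2^{\rm poly}]$.*
4. *Given $\ell\ge2$, one can cut $\mathbb R$ into $\ell\cdot{\rm poly}$ intervals $I$ as follows. On $I$ the function is affine or else, for each $c\in I$, it extends holomorphically to the disc of radius $36|I|$ about $c$, where it satisfies $|f'(\xi)/f'(c)-1|\le1/\ell$.*

*Proof.* Clip the graph of $\varphi$ to $[-M-2,M+2]^2$. Add vertical segments to make it a connected monotone curve between opposite corners, and continue it by rays of slope 1. The resulting curve $\Gamma$ consists of these rays, boundedly many segments, and boundedly many strictly increasing arcs. Each arc is a rescaled piece of the graph of one of finitely many algebraic functions $g$.

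For each such $g$, choose a finite non-empty set $\Sigma_g\subset\mathbb C$ containing the poles, branch points and critical points of all its branches. Do the same for $g^{-1}$. Cut the arcs wherever a coordinate meets the corresponding set, and trim each arc at both ends by a small $\eta=2^{-\rm poly}$.

List the trimmed arcs and the corners of $\Gamma$ in order. Translate the $i$th item by $(i\eta,i\eta)$, join consecutive items by segments, and attach rays of slope 1. For small $\eta$, the result is the graph of a homeomorphism within distance $\delta/8$ of $\Gamma$. Translate it by $(\delta/2,-\delta/2)$ to obtain $f$. This gives (1) and (2).

Each joining segment has width and height at least $\eta$. By Puiseux expansion, each trimmed arc stays $2^{-\rm poly}$ away from the exceptional sets, and its slope lies between $2^{-\rm poly}$ and $2^{\rm poly}$. This gives (3).

The Puiseux expansions at $\Sigma_g$ and at infinity also give, on every branch,
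$$|g''(\xi)/g'(\xi)|=O\big(1/\operatorname{dist}(\xi,\Sigma_g)\big).$$
The condition in (4) is invariant under rescaling. It therefore holds whenever, in the coordinates of $g$, we have $|I|\le\operatorname{dist}(I,\Sigma_g)/(c\ell)$ for a large constant $c$. Such intervals can grow geometrically away from $\Sigma_g$, so $\ell\cdot{\rm poly}$ of them cover an arc. □

Let the variables be $x_1,\dots,x_n$. We form a digraph on the $2n$ *literals* $\pm x_i$, writing $\bar z$ for $-z$. Each staircase gives an edge $e$ from some literal $z$ to some literal $w$, standing for $w\le f_e(z)$. We add the equivalent *mirror* edge $\bar z\le-f_e^{-1}(-\bar w)$. We also add the harmless edge $w\le z+2M+1$ for every pair of literals.

Let $\ell$ be the least power of two with $\ell\ge2n$. For a walk $W$, let $f_W$ be the composition of its edge functions. Let $P_{zw}$ be the pointwise minimum of $f_W$ over the walks from $z$ to $w$ of length between 1 and $\ell$. Mirroring walks gives
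$$b\le P_{zw}(a)\iff -a\le P_{\bar w\bar z}(-b).\tag{1}$$
By Lemma 2, a solution with margin $\delta$ satisfies
$$w\le P_{zw}(z)-\delta/4\quad\text{for all }z,w.\tag{2}$$

### 3.2 Approximating the Walks

The next lemma combines geometric subdivision near singularities, as in Yomdin's analytic parametrisations [19], with the classical bounded-distortion argument of one-dimensional dynamics.

**Lemma 3.** *Given a walk $W$ of length at most $\ell$ and $\varepsilon>0$, one can compute a piecewise polynomial within $\varepsilon$ of $f_W$ on $\mathbb R$, with rational coefficients and breakpoints, in time polynomial in $N$ and $\log(1/\varepsilon)$.*

*Proof.* Pull back all cut points of Lemma 2(4) along $W$. The edge functions are increasing bijections, so each cut point has exactly one preimage. We obtain polynomially many intervals $J$ whose successive images $J_0=J,J_1,\dots$ each lie in a single piece of the next function. On the two unbounded intervals, $f_W$ is a translation.

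Let $J$ be bounded, with midpoint $c_0$ and successive images $c_i$. Let $d_i$ be the derivative at $c_i$ of the next function. Put $r_0=4|J|$ and $r_{i+1}=(1+1/\ell)d_ir_i$. Since $|J_{i+1}|\ge(1-1/\ell)d_i|J_i|$, we have
$$r_i\le4\Big(\frac{\ell+1}{\ell-1}\Big)^{\ell}|J_i|\le36|J_i| .$$
Hence the next function is holomorphic on the disc of radius $r_i$ about $c_i$, and maps it into the disc of radius $r_{i+1}$ about $c_{i+1}$.

So $f_W$ is holomorphic and bounded by $2^{\rm poly}$ on the disc of radius $4|J|$ about $c_0$. By Cauchy's estimates, its Taylor polynomial of degree $d$ has error at most $2^{\rm poly}8^{-d}$ on $J$. Interpolation at $d+1$ equally spaced points has Lebesgue constant at most $2^d$. On any subinterval of $J$, such interpolation therefore has error at most $2^{\rm poly}4^{-d}$, and it needs the values of $f_W$ to only polynomially many bits.

It remains to deal with irrational cut points. Enclose each in a rational interval of length $\varepsilon2^{-\rm poly}$. A constant approximates $f_W$ there, by the Lipschitz bound. Interpolate on the other bounded intervals. □

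There are exponentially many walks. We control them by repeated doubling, as Nelson [14] does for linear constraints and Stade [17] for fractional-linear ones.

**Lemma 4.** *In time $N^{O(\log N)}$ one can compute piecewise polynomials $\tilde P_{zw}$ with $P_{zw}-\delta/4\le\tilde P_{zw}\le P_{zw}$. Their pieces and algebraic breakpoints have polynomial degree and bit length.*

*Proof.* Define $P^k_{zw}$ like $P_{zw}$, using walks of length at most $2^k$. It is an increasing homeomorphism, and
$$P^{k+1}_{zw}=\min\big(P^k_{zw},\ \min_yP^k_{yw}\circ P^k_{zy}\big).$$
Let $\Lambda=2^{\rm poly}$ be a Lipschitz constant for all walks of length at most $\ell$.

A *$(p,\varepsilon)$-cover* of $P^k_{zw}$ is a set of at most $p$ of its walks with the following property: $\mathbb R$ can be partitioned into at most $p$ intervals, on each of which a single one of these walks is within $\varepsilon$ of $P^k_{zw}$. Throughout, $\log(1/\varepsilon)$ will be polynomial. For $k=0$ the edges form a $({\rm poly},\varepsilon)$-cover, as one sees by comparing their approximations from Lemma 3.

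Suppose we have $(p,\varepsilon)$-covers at level $k$. The *candidates* for $(z,w)$ are the walks in its cover, together with the concatenations of walks from the covers of $(z,y)$ and $(y,w)$, for all $y$. Compute an $\varepsilon$-approximation $\tilde f_W$ of each candidate.

We first show that the candidates contain a small cover. For each $y$, pull back the partition for $(y,w)$ through $P^k_{zy}$, and superpose the partition for $(z,y)$. This gives at most $2p$ intervals, on each of which one candidate is within $(\Lambda+1)\varepsilon$ of $P^k_{yw}\circ P^k_{zy}$. Superpose these partitions for all $y$, together with the partition for $(z,w)$. We get at most $(4n+1)p$ intervals, each with $2n+1$ relevant candidates. On each interval, the lower envelope of their approximations has polynomially many pieces. Thus $p\cdot{\rm poly}$ intervals suffice for error $(\Lambda+3)\varepsilon$.

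To compute a cover of this size, let $E$ be the lower envelope of all the $\tilde f_W$. Then
$$P^{k+1}_{zw}-\varepsilon\le E\le P^{k+1}_{zw}+(\Lambda+2)\varepsilon .$$
For each candidate, compute the components of $\{x:\tilde f_W(x)\le E(x)+(\Lambda+5)\varepsilon\}$. Every interval of the small cover lies in such a component. Greedily covering $\mathbb R$ with the fewest components therefore gives a $(p\cdot{\rm poly},(2\Lambda+8)\varepsilon)$-cover. This takes time polynomial in $p$ and $N$.

After $\log_2\ell$ rounds, $p=N^{O(\log N)}$. Choose the initial error so that the final error is $\varepsilon\le\delta/12$. For $\tilde P_{zw}$, take the lower envelope of the $\varepsilon$-approximations of the final cover, minus $2\varepsilon$. □

### 3.3 From Walks to Solutions

The following criterion is a non-linear relative of Shostak's loop residues [16].

**Lemma 5.** *Let $J_z$ be non-empty compact intervals with $J_{\bar z}=-J_z$. Suppose that*

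*(i) $a\le P_{zz}(a)$ and $a\le P_{\bar zz}(-a)$ for all $z$ and all $a\in J_z$;*

*(ii) $\min J_w\le P_{zw}(\max J_z)$ for all $z,w$.*

*Then some assignment with each literal $z$ in $J_z$ satisfies every edge.*

*Proof.* Let $b_w$ be the least value of $f_W(\max J_z)$ over all $z$ and all simple, possibly empty, paths $W$ from $z$ to $w$. By (ii), $b_w\in J_w$.

We claim that $b_{w'}\le f_e(b_w)$ for every edge $e$ from $w$ to $w'$. Take a path attaining $b_w$. If it avoids $w'$, extend it by $e$. Otherwise it reaches $w'$ with a value $a\ge b_{w'}$, and the rest of the path followed by $e$ is a cycle $Z$ of length at most $2n$. By (i),
$$f_e(b_w)=f_Z(a)\ge f_Z(b_{w'})\ge b_{w'} .$$
This proves the claim, and so $b_w\le P_{zw}(b_z)$ for all $z,w$.

Choose a literal $u$, and shrink $J_u$ to $\{b_u\}$ and $J_{\bar u}$ to $\{-b_u\}$. Condition (i) persists, and it gives (ii) when $z,w\in\{u,\bar u\}$. For any other literal $y$,
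$$\min J_y\le b_y\le P_{uy}(b_u)\qquad\text{and}\qquad b_u\le P_{yu}(b_y)\le P_{yu}(\max J_y).$$
The remaining new cases of (ii) follow by (1). Repeat until all intervals are points. Then (ii) says that every edge holds. □

**Proposition 2.** *If $\mathcal R$ is of staircase, Horn or anti-Horn type, then* CSP$^*$($\mathcal L_{\mathcal R}$) *can be solved in time $N^{O(\log N)}$. It is in* P *if in addition $\mathcal R$ is flat, and also if $\mathcal R$ is oblique.*

*Proof.* By Lemma 1, the first claim only requires a staircase solver. The range of a variable is $[-M,M]$, or a single point if it is fixed. For each variable, compute the values in its range at which both of its literals satisfy (i) with $\tilde P$ in place of $P$. Call the components of the closure of this set *cells*. They satisfy (i), since $\tilde P\le P$ and $P$ is continuous.

We now choose one cell per variable. Whenever a cell $J$ of $z$ and a cell $J'$ of $w$ have $\min J'>\tilde P_{zw}(\max J)$, we require that $J_z$ be strictly to the right of $J$ or that $J_w$ be strictly to the left of $J'$. Using boolean variables for the statements "the cell of $x_i$ is among the first $k$", this is an instance of 2SAT [3] of size $N^{O(\log N)}$.

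Any solution of this instance satisfies (ii). Lemmas 5 and 2 then give an interior solution of the staircases. Conversely, consider a solution with margin $\delta$. By (2), its values lie in cells. If it has $z\le\max J$ and $w\ge\min J'$, then
$$\min J'\le P_{zw}(\max J)-\delta/4\le\tilde P_{zw}(\max J).$$
So its cells meet all the requirements.

In the flat case, the functions of Lemma 2 can be taken piecewise linear with rational corners. The edges and ranges are then median-closed semilinear constraints on at most two variables. Bodirsky and Mamino [6] decide the satisfiability of such systems, with coefficients in binary, in polynomial time.

In the oblique case, move each half-space inwards by $\delta/2$ and round its coefficients, so that it moves by at most $\delta/4$ within $[-M,M]^n$. Then apply linear programming. □

## 4 Hard Languages: The Algebraic Approach

We say that $\mathcal R$ is *closed* under min, max or the ternary median if $\overline R$ is closed under that coordinatewise operation for every $R\in\mathcal R$. The interiors are then closed under it too, since these operations commute with translations.

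### 4.1 Gadgets

**Definition 4.** *A* gadget *is a set of constraints from $\mathcal L_{\mathcal R}$ with some distinguished variables. A compact semialgebraic set $A$ is* representable *if, given a rational $\eta>0$, one can compute in polynomial time a gadget and a rational $\delta>0$ such that*

* *every point of $A$ extends to a solution with margin $\delta$;*
* *every solution restricts to a point within $\eta$ of $A$.*

*An unbounded closed set is representable if its intersection with each rational box is.*

Boxes with algebraic corners are representable. Representability is preserved by existential quantification over bounded intervals. It is also preserved by conjunction. Indeed, by the Łojasiewicz inequality, a point of a box that is within $\eta$ of each of several closed semialgebraic sets is within $O(\eta^c)$ of their intersection, for some $c>0$.

A rescaling of a gadget is a gadget. Rescalings with algebraic coefficients are also allowed, because the margin absorbs a sufficiently accurate rounding.

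**Lemma 6.** *If a member of $\mathcal R$ has a slanted point, then the following are representable: the two closed tangent half-spaces at that point, the relation $x\le y$, and $\overline R$ for every $R\in\mathcal R$. If two coefficients of the tangent equation are non-zero with the same sign, then so is $x+y=0$.*

*Proof.* Magnify the split by $1/\rho$ about a rational point within $\rho^2$ of the slanted point. In a given box, its boundary is now within $O(\rho)$ of the tangent hyperplane. Shifting either side outwards by $O(\rho)$ represents the corresponding half-space.

Set all but two variables to 0 and rescale. We obtain either $x\le y$, or both $x+y\le0$ and $x+y\ge0$. In the latter case, $\exists z\,(x+z\le0\le y+z)$ defines $x\le y$.

To represent $\overline R$, require $R(\mathbf x')$ and $x_i-\eta\le x_i'\le x_i+\eta$ for all $i$. By compactness, all points of $\overline R$ in a given box are within $\eta$ of points of $R$ with a common positive margin. The best such margin is a semialgebraic function of $\eta$, so it is at least a fixed power of $\eta$ when $\eta$ is small. □

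Say that $\mathcal R$ *reads thresholds* if $\{(x,[x>a]):x\in X\}$ is representable for every finite $X\subset\mathbb Q$ and every rational $a\notin X$. Here $[\cdot]$ denotes the truth value, 0 or 1.

**Lemma 7.** *If $\mathcal R$ is not oblique, then it reads thresholds, or is closed under min, or is closed under max.*

*Proof.* To read thresholds, it suffices to have on arbitrarily large boxes either the *implication* $(x\le0)\vee(y\ge0)$, or the test $(x>0)\Leftrightarrow(y>0)$ away from the axes. Shifted copies applied to $(x,x)$ remove the gaps between elements of $X$, up to any desired accuracy. Shifted copies applied to $(x,s)$ and $(s,x)$ then tie $[x>a]$ to a variable $s\in\{0,1\}$.

Call a line *alternating* if, for some $R\in\mathcal R$, it meets $R^\circ$, $(\neg R)^\circ$ and $R^\circ$ in this order. Suppose that there is a slanted point, and that the parametrisation $\mathbf x=\mathbf a+t\mathbf u$ of some rational alternating line is representable. The set of $t$ with $\mathbf x\in\overline R$ is then representable and has a bounded gap. Intersecting it with the closure of the gap and rescaling represents $\{0,1\}$. For large $K$, the conditions
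$$s\in\{0,1\},\qquad x\le Ks,\qquad y\ge K(s-1)$$
now give the implication. We distinguish three cases.

*Case 1: some tangent equation has two non-zero coefficients of the same sign.* By Lemma 6, all parametrised rational lines are representable. If no line were alternating, every $\overline R$ and $\overline{\neg R}$ would be convex, and $\mathcal R$ would be oblique. So $\mathcal R$ reads thresholds.

*Case 2: Case 1 fails, and some $R$ with a slanted point $\mathbf p$ is not equivalent to a half-space.* Lines whose direction is positive in every coordinate are representable. Suppose that none of them is alternating. Following such lines through $\mathbf p$ shows that $R$ agrees with its tangent half-space $H$, off the boundary of $H$, on the open orthants above and below $\mathbf p$.

The equation of $H$ has coefficients of both signs, so its boundary contains a positive direction $\mathbf u$. Each $\mathbf p-t\mathbf u$ with $t>0$ is then a slanted point with the same tangent half-space. The orthants above these points cover the space, so $R$ is equivalent to $H$, a contradiction. Hence $\mathcal R$ reads thresholds.

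*Case 3: neither case applies.* Every split is rectilinear or equivalent to a half-plane $x\le\lambda y+a$ with $\lambda>0$. Such half-planes are closed under both min and max.

Colour the grid cells of each rectilinear split by membership, and consider the $2\times2$ squares of adjacent cells. Magnifying about the centre of a square makes its pattern available on arbitrarily large boxes.

* A chessboard pattern gives the equivalence test.
* A single odd cell that is neither the top nor the bottom cell gives the implication.
* An odd top cell gives $(x\le0)\vee(z\le0)$, and an odd bottom cell gives $(z\ge1)\vee(y\ge0)$. Together they give the implication.

Up to negating all coordinates, we may therefore assume that every square is constant along one of its two directions or has an odd bottom cell. We show that each colour is then closed under max.

Let $q$ be a cell, and let $r\le q$ be minimal such that the box of cells $[r,q]$ is monochromatic. Suppose the cell $r-e_i$ exists. By minimality, some edge entering the box from below in direction $i$ changes colour. By our assumption on squares, so does each parallel edge below it that enters the box. Thus $r-e_i$ and $r$ have different colours. This cannot happen for two directions, since the square with top cell $r$ would be a chessboard or have an odd top cell.

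So, for some $i$, the box contains every cell below $q$ with the same $i$th coordinate as $q$. If $q$ is the maximum of two cells, then one of them lies in the box and has the colour of $q$. □

**Proposition 3.** CSP$^*$($\mathcal L_{\mathcal R}$) *is NP-hard unless $\mathcal R$ is oblique or is closed under min, max or median.*

*Proof.* Suppose that none of these holds. By Lemma 7, $\mathcal R$ reads thresholds. For each of the three operations there are $R\in\mathcal R$ and tuples in $R^\circ$ whose image lies in $(\neg R)^\circ$. Perturb the tuples so that the finite grid formed by their coordinates is rational and avoids the boundary of $R$. The restriction of $R$ to this grid is representable.

Encode each coordinate by its threshold bits. This turns min, max and median into conjunction, disjunction and majority. For each of these boolean operations, we thus obtain a representable boolean relation that it does not preserve.

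The boolean constants are also representable. So is boolean implication, as the relation between the two threshold bits of a three-element set, and it is not affine. By Schaefer's theorem [15], a finite boolean language with constants is NP-hard unless it is preserved by conjunction, disjunction or majority, or is affine. Gadgets with $\eta=1/4$ complete the reduction. □

### 4.2 Median

The following is the usual decomposition argument for majority operations [1].

**Proposition 4.** *If $\mathcal R$ is closed under median, then it is of staircase type.*

*Proof.* Fix $R\in\mathcal R$ and a point $\mathbf q$, and consider the conditions $x_i\ge q_i$ and $x_i\le q_i$. If every two of them can be satisfied in $\overline R$, then all can. This follows by induction, taking the median of three points that each omit a different condition.

Hence $\mathbf q\in\overline R$ exactly when each $q_i$ lies in the $i$th projection of $\overline R$, and $\overline R$ meets each set $\{\pm x_i\ge\pm q_i,\ \pm x_j\ge\pm q_j\}$ with $i\ne j$. Each of the latter conditions is monotone in $q_i$ and in $q_j$, and so is equivalent to a staircase. □

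### 4.3 Min and Max

Over finite domains, closure under min guarantees tractability. Here it does not. The next reduction uses the familiar fact that iterated folding creates exponentially many oscillations (see, for example, [18]).

**Lemma 8.** *If $x\ge\min(y,z)$ is representable, then* CSP$^*$($\mathcal L_{\mathcal R}$) *is NP-hard.*

*Proof.* Take a 3CNF formula on variables numbered $0,\dots,n-1$. Put $T_0(t)=t$ and $T_{i+1}(t)=|T_i(t)|-2^{-i-1}$. As $t$ ranges over the odd multiples of $2^{-n}$ in $(-1,1)$, the numbers $T_0,\dots,T_{n-1}$ take every sign pattern, and all have absolute value at least $2^{-n}$. We read variable $i$ as true when $T_i<0$.

On variables in $[-3,3]$, impose $u_0\ge2t$, $w_0\ge0$ and
$$u_{i+1}\ge\max(u_i,w_i)-2^{-i-1},\qquad w_{i+1}\ge\min(u_i,w_i)+2^{-i-1}.$$
These imply $u_i\ge t+T_i$ and $w_i\ge t-T_i$, and they allow equality throughout. Associate $u_i$ with the positive literal of variable $i$, and $w_i$ with its negative literal. For each clause, require $t-2^{-n}$ to be at least the minimum of its three associated variables. All these conditions are built from rescalings of $x\ge\min(y,z)$ and thresholds.

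A satisfying assignment gives a solution. Conversely, with gadgets of accuracy $\eta$, the lower bounds on $u_i$ and $w_i$ hold up to $O(n\eta)$. If $\eta$ is a small multiple of $2^{-n}/n$, the signs of the $T_i(t)$ therefore satisfy every clause. □

**Proposition 5.** *If $\mathcal R$ is closed under min, then it is of Horn type or* CSP$^*$($\mathcal L_{\mathcal R}$) *is NP-hard. The same holds for max and anti-Horn type.*

*Proof.* Fix $R\in\mathcal R$ and let $U=(\neg R)^\circ$, the complement of $\overline R$. Both $U$ and $\overline R$ are closed under min. For a coordinate $j$, write points as $(b,\mathbf y)$ with $b$ in position $j$, and put
$$D_j(b)=\{\mathbf y:\ (b,\mathbf z)\in U\text{ for all }\mathbf z\ge\mathbf y\}.$$

Every $\mathbf q\in U$ has the form $(b,\mathbf y)$ with $\mathbf y\in D_j(b)$ for some $j$. Otherwise, for each $j$, some point of $\overline R$ above $\mathbf q$ agrees with $\mathbf q$ in position $j$, and the minimum of these points is $\mathbf q$.

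The set $D_j(b)$ is upward closed, and it is closed under min because $U$ is. If non-empty, it therefore lies between the open and the closed orthant with some corner $(\varphi_l(b))_{l\ne j}$, whose entries may be $-\infty$.

These functions are nondecreasing on their domain. To see this, let $b<b'$, $\mathbf y\in D_j(b)$ and $\mathbf z\in D_j(b')$. Then $(b,\mathbf z)$ is the minimum of $(b',\mathbf z)$ and $(b,\max(\mathbf y,\mathbf z))$, so it lies in $U$. Hence $D_j(b')\subseteq D_j(b)$.

Up to finitely many points, cut the domain into open intervals $I$ on which each $\varphi_l$ is constant, or is analytic with positive derivative. Then $R$ is equivalent to the conjunction, over all $j$ and $I=(\alpha,\beta)$, of the clauses
$$(x_j<\alpha)\ \vee\ (x_j>\beta)\ \vee\ \bigvee_{l\ne j}\big(x_l<\varphi_l(x_j)\big).$$
If at most one $\varphi_l$ is non-constant on $I$, this clause is a Horn staircase. The disjunct $x_j>\beta$ is absorbed by setting $\varphi_l=+\infty$ to the right of $I$. If this always happens, $\mathcal R$ is of Horn type.

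Otherwise, two functions $\varphi_l,\varphi_m$ have positive derivative on some $I$. Then $R$ is not rectilinear, so Lemma 6 applies. Choose rationals $b_0<b_1$ in $I$ and a rational $K$ exceeding every $\varphi_s(b_1)$. We claim that, for $(b,y,z)$ near $(b_0,\varphi_l(b_0),\varphi_m(b_0))$, the condition
$$y\le\varphi_l(b)\ \vee\ z\le\varphi_m(b)\tag{3}$$
holds exactly when some $\mathbf x\in\overline R$ in a fixed box has
$$x_j=b,\quad x_l\ge y,\quad x_m\ge z,\quad x_s\ge K\ \ (s\ne j,l,m).$$

Such an $\mathbf x$ lies outside the orthant $D_j(b)$, which gives (3). Conversely, if one inequality in (3) is strict, the definition of $D_j(b)$ supplies such an $\mathbf x$, though not yet in a fixed box. Since $\varphi_l(b_1)>\varphi_l(b_0)$, the same definition at $b_1$ supplies a fixed $\mathbf c\in\overline R$ above all the points $(b,y,z,K,\dots,K)$ under consideration. Replacing $\mathbf x$ by $\min(\mathbf x,\mathbf c)$ bounds it. The cases of equality follow by compactness.

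So (3) is representable near that point. Magnify it by $1/\rho$, and divide $y$ and $z$ by $\varphi_l'(b_0)$ and $\varphi_m'(b_0)$. In any given box the result is within $O(\rho)$ of $b\ge\min(y,z)$. An outward shift by $O(\rho)$ represents this relation, and Lemma 8 applies. The statement for max follows by negating all coordinates. □

## 5 A Lower Bound for Curved Splits

### 5.1 Paths with Quadratic Weights

The recursion below follows the pattern of the parametric shortest-path constructions of Carstensen [8] and Mulmuley and Shah [13]; see also [10]. Those constructions produce many breakpoints. We need, in addition, the optimal weights to lie on translates of a single parabola.

**Lemma 9.** *From a 3CNF formula on $n$ variables one can compute, in time $2^{O(\sqrt n)}$, rationals $\gamma>0$ and $0<u_0\le1/6$, and an acyclic digraph with one source and one sink, whose edge weights are rational polynomials in $x$ of degree at most 2. They have the following properties.*

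1. *If the formula is satisfiable, then for some $x\in[0,u_0]$ every source-sink path has weight at least $\gamma$.*
2. *Otherwise, for every $x\in[-3u_0,3u_0]$ some source-sink path has weight at most $-\gamma$.*

*Proof.* Put $m=\lceil\sqrt n\rceil$, $B=2^m$ and $L=3^m$, and define
$$\lambda_0=1,\qquad\lambda_{i+1}=\frac{\lambda_i^2}{128L^2B^2},\qquad u_i=B\lambda_{i+1},\qquad\gamma=u_m^2 .$$
Encode a truth assignment by digits $d_1,\dots,d_m\in\{0,\dots,B-1\}$, and let $X_i(d)=\sum_{j=1}^{i}d_j\lambda_j$. For $i\le k$ we have $0\le X_k(d)-X_i(d)\le u_i$.

*Runs.* Let $\Pi_0$ be the empty word, and let
$$\Pi_i=\Pi_{i-1}\ i^+\ \Pi_{i-1}\ i^-\ \Pi_{i-1}.$$
The word $\Pi_k$ has fewer than $L$ positions. Each position $t$ has a level $i$ and a sign $\sigma_t$, and is flanked by two copies of $\Pi_{i-1}$.

A *run* of $\Pi_k$ chooses a digit $a_t$ at each position. Its counter is $s_t=\sum_{t'<t}\sigma_{t'}a_{t'}$. The *honest* run for $d$ chooses $d_i$ at every position of level $i$.

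For $t$ of level $i$ and $1\le j<i$, let $t_j^-$ and $t_j^+$ be the first positions of level $j$ in the copies of $\Pi_{i-1}$ just before and just after $t$. Put
$$Y_t=\sigma_t\sum_{j=1}^{i-1}\lambda_j\big(s_{t_j^+}a_{t_j^+}-s_{t_j^-}a_{t_j^-}\big).$$
Let $H_i$ be the average of $\lambda_i^2a_t^2-2\lambda_ia_tx+2\lambda_iY_t$ over the positions of level $i$. The weight of the run is
$$W_k(x)=x^2+H_1+\dots+H_k .$$
Apart from $x^2$, this is a linear combination of terms $a_t^2$, $a_tx$ and $s_ta_t$. Runs are therefore the weighted paths of a layered graph on the reachable pairs $(t,s_t)$, with an initial edge of weight $x^2$. This graph has $O(L^2B^2)$ edges.

Suppose a run is honest for $d$ on all levels below $i$. The signed digits in a copy of $\Pi_{i-1}$ then sum to zero, so $s_{t_j^+}-s_{t_j^-}=\sigma_ta_t$. Hence $Y_t=a_tX_{i-1}(d)$, and $H_i$ is the average of
$$\big(x-X_{i-1}(d)-\lambda_ia_t\big)^2-\big(x-X_{i-1}(d)\big)^2.\tag{4}$$
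In particular, the honest run has weight $(x-X_k(d))^2$ for every $x$.

*Claim.* If $|x-X_k(d)|\le5u_k$, then every other run is heavier than the honest run for $d$ by at least $11\gamma$.

Let $i$ be the least level at which the run deviates. The terms $H_j$ with $j<i$ are unchanged. We have $|x-X_i(d)|\le6u_i\le\lambda_i/4$, so a wrong digit increases (4) by at least $\lambda_i^2/2$. Thus $H_i$ increases by at least $\lambda_i^2/(2L)$.

Since $|x|\le1$, every run has $|H_j|\le7LB^2\lambda_j$. The levels above $i$ can therefore recover at most $28LB^2\lambda_{i+1}\le\lambda_i^2/(4L)$. The net increase is at least $\lambda_m^2/(4L)\ge11\gamma$, which proves the claim.

*Tests.* We place the following graphs in parallel between a common source and sink.

* For each $k\in\{1,\dots,m\}$ and each component $(\alpha,\beta)$ of
$$(-4u_{k-1},4u_{k-1})\setminus\bigcup_{a=0}^{B-1}[a\lambda_k-2u_k,\ a\lambda_k+2u_k],$$
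we take a *gap test* with weights $W_{k-1}\big(x-\frac{\alpha+\beta}2\big)-\big(\frac{\beta-\alpha}2\big)^2$. Its honest weight is $(y-\alpha)(y-\beta)$, where $y=x-X_{k-1}(d)$.
* For each clause, we take a *clause test* with weights $W_m(x)-10\gamma$, plus $11\gamma$ for each true literal. A literal is read from the digit at the first position of its level.

The total size, including bit lengths, is $2^{O(m)}$.

Suppose $d$ satisfies the formula, and take $x=X_m(d)$. In a gap test, $y$ is within $u_k$ of $d_k\lambda_k$, so the honest weight is at least $u_k^2\ge\gamma$. The shifted argument is within $5u_{k-1}$ of $X_{k-1}(d)$, so by the claim the other runs are heavier. In a clause test, the honest run has a true literal and all other runs pay the penalty of the claim. So every weight is at least $\gamma$.

Conversely, suppose that $|x|\le3u_0$ and that all paths weigh more than $-\gamma$. We choose digits inductively so that $|x-X_k(d)|\le3u_k$. If no choice of $d_k$ worked, then $y$ would lie in a gap, at distance at least $u_k$ from both ends. The honest weight of that gap test would be at most $-\gamma$, a contradiction. At the end, $(x-X_m(d))^2\le9\gamma$. A clause falsified by $d$ would have honest weight at most $-\gamma$, so $d$ satisfies the formula. □

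### 5.2 Simulating the Weights

**Proposition 6.** *If $\mathcal R$ is curved and ETH holds, then* CSP$^*$($\mathcal L_{\mathcal R}$) *cannot be solved in time $N^{o(\log N)}$.*

*Proof.* Take a regular point where the boundary is a graph $x_k=f$ with non-zero Hessian. Moving the point slightly, we may assume that each first derivative $f_i$ is non-zero there or vanishes identically nearby.

If some $f_{ii}\ne0$, the section in the coordinates $(x_i,x_k)$ has non-zero slope and curvature. Otherwise some $f_{ij}\ne0$, and the section in $(x_i,x_j)$ has slope $-f_i/f_j$ and second derivative $2f_{ij}f_i/f_j^2$, both non-zero.

By Lemma 6, both sides of this plane curve are representable. If the curve is decreasing, the same lemma lets us negate one coordinate. After rescaling, the curve and its inverse give representable conditions $y\le g_+(x)$ and $y\le g_-(x)$ near the origin, where
$$g_\pm(x)=x\pm x^2+O(x^3).$$

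Take the graph of Lemma 9, with $V$ vertices. Let $A\ge1$ bound, in absolute value, the coefficients of all edge weights $w_e$ and their values and derivatives on $[-2,2]$. Put $\zeta=\gamma/(4V)$ and $\theta=\zeta/(cA^2V)$, where $c$ is a large constant.

For an edge of weight $w_e(x)=\alpha x^2+\beta x+\chi$, let $s=\theta|\alpha|$ and $G(x)=g_{\operatorname{sign}\alpha}(sx)/s$, with $G(x)=x$ if $\alpha=0$. On $[-2,2]$,
$$(1+\theta\beta)G(x)+\theta\chi=x+\theta w_e(x)+O(\theta^2A^2).$$
Rescaling a sufficiently accurate gadget therefore gives, in polynomial time, a gadget on $(x,y)\in[-2,2]^2$ that

* holds with margin if $y\le x+\theta(w_e(x)-\zeta)$;
* implies $y\le x+\theta(w_e(x)+\zeta)$.

Introduce a variable $x_v\in[-2,2]$ for each vertex, using a single variable $x_*\in[-3u_0,3u_0]$ for both source and sink. Apply the gadget of each edge to its two ends. Note that within distance $\Delta=\theta V(A+1)$ of $x_*$, each $w_e$ differs from $w_e(x_*)$ by at most $\zeta$.

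Suppose the formula is satisfiable, and choose $x_*$ as in Lemma 9. For each internal vertex $v$, set $x_v=x_*+\theta D_v$, where $D_v$ is its distance from the source under the weights $w_e(x_*)-2\zeta$. These values are within $\Delta$ of $x_*$, and the distance to the sink is at least $\gamma-2V\zeta>0$. Hence every edge gadget holds with margin.

Suppose instead that the formula is unsatisfiable but the constraints have a solution. Some path has weight at most $-\gamma$ at $x_*$. The maps $x\mapsto x+\theta(w_e(x)+\zeta)$ are increasing on $[-2,2]$, and applying them along this path keeps $x_*$ within $\Delta$ of its initial value. Chaining the edge inequalities gives
$$x_*\le x_*+\theta(-\gamma+2V\zeta)<x_*,$$
a contradiction.

The instance has length $N=2^{O(\sqrt n)}$. An algorithm running in time $N^{o(\log N)}$ would thus solve 3SAT in time $2^{o(n)}$. □

## 6 The Trichotomy for Real Features

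**Theorem 1.** *Let $\mathcal R$ be a finite set of splits closed under complement.*

1. *If $\mathcal R$ is oblique, or is flat and of staircase, Horn or anti-Horn type, then* wAXpDT$^*$($\mathcal L_{\mathcal R}$) *is in* P.
2. *If $\mathcal R$ is curved and of staircase, Horn or anti-Horn type, then* wAXpDT$^*$($\mathcal L_{\mathcal R}$) *can be solved in time $N^{O(\log N)}$. Assuming ETH, it cannot be solved in time $N^{o(\log N)}$.*
3. *In all other cases,* wAXpDT$^*$($\mathcal L_{\mathcal R}$) *is coNP-complete as a promise problem.*

*The same time bounds hold for finding a $\delta$-AXp, which is NP-hard in case 3. All lower bounds also hold for the exact problems.*

*Proof.* Proposition 1 transfers the results on CSP$^*$. The upper bounds are Proposition 2, and the lower bound in case 2 is Proposition 6.

In case 3, Proposition 3 gives hardness unless $\mathcal R$ is closed under median, min or max. Proposition 4 excludes the first possibility, and Proposition 5 gives hardness in the other two. For membership in coNP, round the free features of a counterexample with margin $\delta$ to multiples of $\delta/2$. The result is a counterexample of polynomial size. □

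Under ETH, the problems in case 2 are neither in P nor coNP-hard, since hardness would put NP in quasi-polynomial time. The three cases are then distinct.

**Example 3.** The splits of Example 2 fall under case 2. The disc $x^2+y^2\le1$ falls under case 3. It is closed under neither min nor max, and the median of the exterior points $(-2,0)$, $(2,0)$ and $(0,2)$ is its centre.

For irreducible polynomial tests we obtain a characterisation that does not mention margins.

**Corollary 1.** *Let $\mathcal R$ consist of finitely many tests $p\ge0$ and their complements. Suppose that each $p$ has rational coefficients, is irreducible over $\mathbb R$, has a real zero, and takes both signs near each real zero. Assuming ETH,* wAXpDT($\mathcal L_{\mathcal R}$) *is in* P *if and only if every $p$ is linear.*

*Proof.* The linear case is in [7]. If the split $p\ge0$ is flat, then $p$ vanishes on an open part of a hyperplane. It therefore has a linear factor, and so is linear. In every other case $\mathcal R$ is curved, and Proposition 6 applies. □

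## 7 Conclusion

We have classified the semialgebraic split languages that are generated by finitely many shapes and are independent of origins and units. Assuming ETH, the polynomial-time languages are the oblique ones and the piecewise-linear extensions of the three threshold families of [7]. Curvature always rules out polynomial time. Within those three families it costs exactly $N^{\Theta(\log N)}$, so the finite-domain dichotomy becomes a trichotomy over the reals.

Our upper bounds use the margin $\delta$, and the exact complexity in case 2 remains open, already for $y\ge x^3$. It would also be interesting to classify languages that are not closed under rescaling. There the local shape of a boundary need not be available at all scales, and further tractable families may appear.
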